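\documentclass[11pt,journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\X}{\rv{X}}
\newcommand{\Y}{\rv{Y}}
\newcommand{\Z}{\rv{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Ent}{Ent}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Blind Learning of the Information Bottleneck\\ from Repeated Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A relay observes the output of an unknown memoryless channel with $n$ output letters and an arbitrary input alphabet. During a preamble of $m$ channel uses, the transmitter repeats randomly drawn inputs on a public schedule, without revealing them. We prove that if $m\ge n\log^4 n$, then with high probability the relay can find, for every rate $C$, a representation whose relevance is within $O(\log(1+\frac{1+C}{\log(m/n)}))$ nats of the information bottleneck optimum. It does so by solving a compound information bottleneck problem over a class built from the data. We also prove a converse. For fixed $\eta\in(0,1)$, $n\log^4n\le m\le n^{2-\eta}$ and $1\le C\le\frac1{25}\log(m/n)$, the minimax loss is $\Theta(C/\log(m/n))$, and this remains so if the relay knows both marginals and chooses the inputs adaptively. When the relay competes only with deterministic quantizers, $O(n\delta^{-2}\log^3(n/\delta))$ channel uses suffice for a loss of $\delta\le1$. The results concern the amount of data, and no efficient algorithm is claimed.
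\end{abstract}

\section{Introduction and Problem Formulation}

The information bottleneck (IB) \cite{Tishby} asks for the compression of an observation $\Y$ that retains the most information about a correlated variable $\X$. Its solution depends on their joint law, which is seldom known. Dikshtein, Weinberger and Shamai \cite{DWS} therefore introduced the \emph{compound} IB, which guards against the worst law in a class. They closed with a question. Can the IB solution be obtained from much less data than the joint law itself, so that a compound formulation is useful even when the estimation error in total variation does not vanish? We show that it can, provided that the data contain groups of observations sharing one value of $\X$. That value need not be disclosed. Such data arise in two scenarios.

First, consider a transmitter that reaches its destination through a relay with a backhaul link of capacity $C$. If the relay is \emph{oblivious}, that is, it does not know the random codebook, then the capacity is the value of the IB problem \cite{Sanderovich,Aguerri}. Ordinary traffic teaches such a relay nothing beyond the marginal law of $\Y$, which is one motivation for the worst-case design of \cite{DWS}. However, the transmitter may send a preamble in which each secret symbol is repeated a publicly known number of times. The relay then knows which of its observations have a common input.

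Second, consider learning a representation from samples that arrive in groups, such as several recordings of one speaker. The samples in a group share a label. The labels are withheld, and there may be infinitely many of them. The aim is to compress a single sample while retaining information about its label.

Formally, a \emph{source} $P$ consists of a law $P_{\X}$ on a standard Borel space $\mathcal X$ and a memoryless channel $W$ from $\mathcal X$ to $[n]=\{1,\dots,n\}$, where $n\ge2$. A \emph{representation} is a channel $Q$ from $[n]$ to a finite set. It defines the Markov chain $\X\to\Y\to\Z$, with \emph{rate} $I(\Y;\Z)$ and \emph{relevance} $I(\X;\Z)$. The IB function is
\begin{equation}
R_P(C)\triangleq\max_{Q\colon I(\Y;\Z)\le C}I(\X;\Z).
\end{equation}
The relay selects $Q$ after at most $m$ uses of $W$. We consider two kinds of training.
\begin{itemize}
\item \emph{Blind training.} The transmitter draws $\X_1,\X_2,\dots$ independently from $P_{\X}$ and sends each a prescribed number of times. We call the transmissions of one symbol a \emph{burst}. The relay knows $n$ and the burst lengths, and it sees the outputs. It knows nothing about $\mathcal X$, $P_{\X}$, $W$ or the transmitted symbols.
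\item \emph{Active training.} The relay knows $\mathcal X$, $P_{\X}$ and $P_{\Y}$. It chooses every input itself, as a possibly random function of the earlier outputs.
\end{itemize}
For either kind, the minimax loss is
\begin{equation}
\Delta(n,m,C)\triangleq\inf_{\text{schemes}}\ \sup_P\ \E\Big[R_P(C)-I(\X;\Z)\,\ind\{I(\Y;\Z)\le C\}\Big].
\end{equation}
The informations are those of the selected $Q$ under the true source, and the expectation is over the training. We write $\Delta^{\rm bl}$ and $\Delta^{\rm act}$ for the two cases. An active relay can simulate any blind scheme, so $\Delta^{\rm act}\le\Delta^{\rm bl}$.

In this work we give a blind scheme whose loss at any fixed rate vanishes with $m=\lceil n\log^4n\rceil$. This length does not depend on $\mathcal X$, although the channel has $|\mathcal X|(n-1)$ parameters. We then show that, in the range of Corollary~\ref{cor:law}, both minimax losses are of order $C/\log(m/n)$. The upper bound has two ingredients. One is an estimator of the relevance that is accurate simultaneously for all representations of bounded \emph{spread}. The other is a structural theorem, showing that such representations nearly attain $R_P(C)$ for every source.

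\subsection{Related work}

The basic properties of $R_P$ go back to Witsenhausen and Wyner \cite{WW}. Its finite-sample analysis was initiated by Shamir, Sabato and Tishby \cite{Shamir}, and a related generalization bound appears in \cite{Vera}. These works use independent labelled pairs, and their bounds deteriorate as the label alphabet grows. Some such dependence is unavoidable for independent pairs. When $\X$ is continuous, no finite sample gives a distribution-free guarantee even for estimating $I(\X;\Y)=R_P(\log n)$ \cite{Pichler}. Quantizer design for a known channel is studied, e.g., in \cite{KY}. Solving the IB problem exactly is NP-hard even for a known source \cite{BV}.

Unlabelled groups of samples are a familiar tool for identifying mixtures \cite{RSS,VS}, and they have recently been considered for measuring information \cite{Overlap}. The closest sample bound is that of Rabani, Schulman and Swamy \cite{RSS}. They learn a mixture of finitely many distributions on $[n]$ from a number of groups that is nearly linear in $n$, with a further term that grows at least exponentially in the number of components. In our setting the components are the laws $W(\cdot|x)$. We do not learn them, and their number plays no role.

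Several devices in our proofs are borrowed. Telescoping over sample sizes, and comparing a sample with its two halves, come from multilevel Monte Carlo \cite{Giles}. Goda, Hironaka and Iwamoto \cite{Goda} used them to compute a single mutual information when the likelihood can be evaluated. Here the likelihood is unknown, and the estimate must hold uniformly over representations. We also use the usual bound on the bias of empirical entropy \cite{Paninski}, symmetrization of self-normalized sums \cite{Efron}, and slicing of the information spectrum \cite{Han}.

\subsection{Notations and Preliminaries}

Random variables are set in sans-serif type. Logarithms are natural unless a base is shown. We write $t^+=\max\{t,0\}$ and $\phi(t)=t\log t$, and $h_b$ is the binary entropy function, so that $h_b(t)\le t\log(e/t)$. The law of $\Y$ is $p$, and $I(p,Q)$ is the mutual information across $Q$ with input law $p$. A subscript, as in $I_P$, indicates the source when needed.

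For $f\colon[n]\to[0,\infty)$, let $Wf(x)=\sum_yW(y|x)f(y)$. For a nonnegative random variable $\rv G$, let $\Ent(\rv G)=\E\phi(\rv G)-\phi(\E\rv G)\ge0$. With $f_z\triangleq Q(z|\cdot)$,
\begin{equation}\label{eq:ent}
I(\Y;\Z)=\sum_z\Ent(f_z(\Y)),\qquad I(\X;\Z)=\sum_z\Ent(Wf_z(\X)).
\end{equation}
We use the variational inequality $D(\mu\|\nu)\ge\E_\mu\theta-\log\E_\nu e^\theta$. It implies that $\Ent(\rv G)\ge\E[\rv G\theta]$ whenever $\E e^\theta\le1$.

\emph{Time sharing} means choosing one of two representations by an independent coin that is included in $\Z$. It averages both rate and relevance. The set of achievable (rate, relevance) pairs is compact and convex (see the Appendix). Hence $R_P$ is nondecreasing and concave. Since $0\le R_P(C)\le C$, it is also $1$-Lipschitz.

The next two lemmas are standard. The first is proved in the Appendix.

\begin{lemma}\label{lem:cont}
Let $p$ and $p'$ have at most $k$ atoms each, and let $\tau=\frac12\|p-p'\|_1$. Then $|I(p,Q)-I(p',Q)|\le\tau\log(ek/\tau)$ for every $Q$. The bound is concave and increasing in $\tau\in[0,1]$.
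\end{lemma}

\begin{lemma}[Bernstein's inequality {\cite[Thm.~2.10]{BLM}}]\label{lem:bern}
Let $\rv G_i$ be finitely many independent nonnegative variables with $\sum_i\E\rv G_i^k\le\frac{k!}2\nu$ for all integers $k\ge2$. Then, for $t>0$, $|\sum_i(\rv G_i-\E\rv G_i)|\le\sqrt{2\nu t}+t$ with probability at least $1-2e^{-t}$.
\end{lemma}

\section{Results -- An Overview}

\subsection{Blind Training}

Our main result gives the relay both a nearly optimal representation and a certificate of its relevance.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. For all $n\ge3$ and $m\ge n\log^4n$, there is a blind scheme of length at most $m$ that outputs a representation $Q_C$ and a number $\hat R(C)$ for each $C\ge0$. For every source $P$, with probability at least $1-n^{-2}$, simultaneously for all $C$, the representation $Q_C$ satisfies $I(\Y;\Z)\le C$ and
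\begin{equation}\label{eq:main}
R_P(C)-c\log\left(1+\frac{1+C}{\log(m/n)}\right)\le\hat R(C)\le I(\X;\Z)\le R_P(C).
\end{equation}
\end{theorem}

The scheme is described in Section~\ref{sec:alg}, and the proof appears in Section~\ref{pf:main}.

\begin{remark}
For $m=\lceil n\log^4n\rceil$, the loss is $O((1+C)/\log\log n)$. For $m=\lceil n^{1+\eta}\rceil$ with fixed $\eta>0$ and large $n$, it is at most $c\log(1+2/\eta)$ nats on the entire curve $0\le C\le\log n$.
\end{remark}

\subsection{Active Training}

The loss in \eqref{eq:main} decays only logarithmically in $m/n$. The next theorem shows that blindness is not the cause.

\begin{theorem}\label{thm:conv}
For every $\eta\in(0,1)$ there is $T_0$ such that, if $T_0\le m/n\le n^{1-\eta}$ and $1\le C\le\frac1{25}\log(m/n)$, then
\begin{equation}
\Delta^{\rm act}(n,m,C)\ge\frac{\eta\,C}{400\log(m/n)}.
\end{equation}
The bound holds even for sources with at most $n+1$ input letters.
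\end{theorem}

The proof appears in Section~\ref{pf:conv}. The failure event in Theorem~\ref{thm:main} adds at most $C/n^2$ to the expected loss. The two theorems therefore give the following.

\begin{corollary}\label{cor:law}
Fix $\eta\in(0,1)$. For all sufficiently large $n$, all $n\log^4n\le m\le n^{2-\eta}$ and all $1\le C\le\frac1{25}\log(m/n)$,
\begin{equation}
\frac{\eta}{400}\cdot\frac{C}{\log(m/n)}\le\Delta^{\rm act}(n,m,C)\le\Delta^{\rm bl}(n,m,C)\le c'\,\frac{C}{\log(m/n)},
\end{equation}
where $c'$ is an absolute constant.
\end{corollary}

\begin{remark}
Within this range, a loss of $\delta$ corresponds to a training length of $n\,e^{\Theta(C/\delta)}$. Since $\Delta^{\rm act}$ is nonincreasing in $m$, Theorem~\ref{thm:conv} also shows that $m=O(n)$ cannot give a vanishing loss at any fixed $C\ge1$. The length $n\log^4n$ is thus optimal up to its logarithmic factor.
\end{remark}

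\subsection{Representations of Bounded Spread}

Define the \emph{spread} of a representation by
\begin{equation}
\kappa(Q)\triangleq\max_{y\in[n]}\ \sum_{z\colon Q(z|y)>0}\ \max_{y'\in[n]}Q(z|y').
\end{equation}
We always have $\kappa(Q)\ge1$, and time sharing preserves any upper bound on the spread. A deterministic quantizer has spread $1$, whatever its number of levels. The spread controls how well the relevance can be estimated blindly.

\begin{theorem}\label{thm:est}
Let $N=2^L$ with an integer $L\ge2$, and suppose that $\xi\triangleq L\sqrt{n/N}\le1$. Blind training of length $2NL$ yields estimates $\hat I_{\Y}$ and $\hat I_{\X}$, defined in \eqref{eq:estimators}, with the following property. For every source, with probability at least $1-n^{-2}$, all representations $Q$ satisfy
\begin{equation}\label{eq:unif}
|\hat I_{\Y}(Q)-I(\Y;\Z)|\le2\xi,\qquad|\hat I_{\X}(Q)-I(\X;\Z)|\le11\,\xi\,\kappa(Q).
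\end{equation}
\end{theorem}

The proof appears in Section~\ref{pf:est}. Given $m\ge16$, we take the largest $N=2^L$ with $2NL\le m$. Then $m<4N(L+1)\le8NL$, and so
\begin{equation}\label{eq:xi}
\xi^2\le8n(\log_2m)^3/m.
\end{equation}
Applying \eqref{eq:unif} twice, with $\kappa=1$, gives a polynomial dependence on the accuracy for deterministic quantizers.

\begin{corollary}\label{cor:hard}
Let $m\ge\max\{16,\,8n(\log_2m)^3\}$, and let $\mathcal F$ be any nonempty family of deterministic quantizers of $[n]$, such as all those with a given number of levels. With probability at least $1-n^{-2}$, a maximizer of $\hat I_{\X}$ over $\mathcal F$ has relevance within $63\sqrt{n(\log_2m)^3/m}$ of the best in $\mathcal F$.
\end{corollary}

Optimal IB representations may have a large spread. The following theorem bounds the cost of limiting it. The bound depends on neither alphabet.

\begin{theorem}\label{thm:loc}
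Let $R_P(C;K)$ be the supremum of $I(\X;\Z)$ over all $Q$ with $I(\Y;\Z)\le C$ and $\kappa(Q)\le K$. For every source $P$, every $C\ge0$ and every $w>0$,
\begin{equation}
R_P(C;2e^w)\ge R_P(C)-7\log\left(1+\frac{1+C}{w}\right).
\end{equation}
\end{theorem}

The proof appears in Section~\ref{pf:loc}. It slices the information density into intervals of width $w$. At a fixed rate, paying for the index of the slice costs $O(w^{-1}\log w)$, which is too much to match Theorem~\ref{thm:conv}. The extra logarithm is removed by showing that, for an optimal representation, the index is itself informative about $\X$.

\section{A Compound Training Algorithm}\label{sec:alg}

\subsection{The Repetition Schedule}

For each $r\in\{1,2,4,\dots,N/2\}$, the transmitter sends $N/r$ bursts of length $2r$. Each of the $L$ scales takes $2N$ channel uses. Denote the half-length of burst $i$ by $r_i$, so that $\sum_ir_i=NL$.

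\subsection{The Estimator}

For $f\colon[n]\to[0,\infty)$, let $a_i(f)$ and $b_i(f)$ be the sums of $f$ over the outputs in the first and in the second half of burst $i$. Put
\begin{equation}
\gamma(a,b)\triangleq\frac{\phi(a)+\phi(b)}2-\phi\Big(\frac{a+b}2\Big),\qquad
\hat J(f)\triangleq\frac1N\sum_i\gamma\big(a_i(f),b_i(f)\big).
\end{equation}
The function $\gamma$ is nonnegative, and $\gamma(ta,tb)=t\gamma(a,b)$ for $t\ge0$. Let $\hat p$ be the empirical law of the first outputs of the $N$ bursts of length two. Define
\begin{equation}\label{eq:estimators}
\hat I_{\Y}(Q)\triangleq I(\hat p,Q),\qquad\hat I_{\X}(Q)\triangleq I(\hat p,Q)-\sum_z\hat J(f_z).
\end{equation}
The subtracted term is a weighted sum of Jensen--Shannon divergences between the two compressed halves of each burst. It estimates $I(\Y;\Z|\X)=I(\Y;\Z)-I(\X;\Z)$, the rate that $Q$ spends on describing noise.

\subsection{The Compound Algorithm}

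The relay performs three steps.
\begin{enumerate}
\item It forms the class $\hat{\mathcal P}$ of all sources for which \eqref{eq:unif} holds for every $Q$.
\item It forms the set $\hat{\mathcal D}(C)$ of representations whose rate is at most $C$ under every source in $\hat{\mathcal P}$. This set contains the constant representation.
\item It selects $Q_C\in\hat{\mathcal D}(C)$ that attains, to within $\xi$, the compound IB value
\begin{equation}\label{eq:comib}
\sup_{Q\in\hat{\mathcal D}(C)}\ \inf_{P'\in\hat{\mathcal P}}I_{P'}(\X;\Z).
\end{equation}
It reports the inner infimum at $Q_C$ as $\hat R(C)$.
\end{enumerate}
If $\hat{\mathcal P}$ is empty, the relay outputs the constant representation and $\hat R(C)=0$.

\begin{remark}
The class $\hat{\mathcal P}$ is closed under relabelling the input. It can therefore contain mutually singular joint laws however long the training is, as happens when $\X=\Y$ is uniform. Nevertheless, \eqref{eq:comib} is close to $R_P(C)$ with high probability. This is the kind of non-vacuous compound bound envisaged in \cite{DWS}.
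\end{remark}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:est}}\label{pf:est}

Note that $N\ge L^2n\ge4n$ and $\log N\le0.7L$. We first consider one function $f\colon[n]\to[0,1]$, with support $S$ of size $s\ge1$.

\emph{The mean.} Let $F_r(f)=\E\phi(\bar f_r)$, where $\bar f_r$ is the average of $f$ over $r$ outputs with a common input $\X$. Let $F_\infty(f)=\E\phi(Wf(\X))$. By homogeneity, a burst of half-length $r$ has $\E\gamma(a_i,b_i)=r(F_r-F_{2r})$. There are $N/r$ such bursts, so the sum telescopes to $\E\hat J(f)=F_1(f)-F_N(f)$.

Given $\X$, the variable $\bar f_N$ has mean $\mu=Wf(\X)$ and variance at most $\mu/N$. For $\mu>0$ we have $t\log(t/\mu)\le(t-\mu)+(t-\mu)^2/\mu$, while $\mu=0$ forces $\bar f_N=0$. Together with Jensen's inequality, this gives $0\le F_N-F_\infty\le1/N$. Thus, with $J(f)\triangleq F_1(f)-F_\infty(f)$,
\begin{equation}\label{eq:bias}
|\E\hat J(f)-J(f)|\le1/N.
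\end{equation}

\emph{Concentration.} Fix a burst with outputs $\Y_1,\dots,\Y_{2r}$ and half-sums $a,b$. Applying $\log t\le t-1$ gives
\begin{equation}
\gamma(a,b)=\frac a2\log\frac{2a}{a+b}+\frac b2\log\frac{2b}{a+b}\le\frac{(a-b)^2}{2(a+b)},
\end{equation}
and $\gamma(a,b)=0$ if $a+b=0$. Let $d_t=f(\Y_t)-f(\Y_{r+t})$ for $t\le r$. Then $a-b=\sum_td_t$ and $\sum_td_t^2\le\sum_t|d_t|\le a+b$.

Now exchange $\Y_t$ with $\Y_{r+t}$ according to independent fair signs $\epsilon_t$. This preserves the law of the burst and the value of $a+b$, and it turns $a-b$ into $\sum_t\epsilon_td_t$. Averaging over the signs, Khintchine's inequality gives $\E_\epsilon(\sum_t\epsilon_td_t)^{2k}\le(2k-1)!!\,(a+b)^k$. Hence
\begin{equation}\label{eq:moments}
\E\gamma(a,b)^k\le\frac{(2k-1)!!}{2^k}\Pr(a+b>0)\le\frac{k!}2\cdot2r\,p(S).
\end{equation}
The bursts are independent, so Lemma~\ref{lem:bern} applies with $\nu=2NLp(S)$. Taking $t=4s\log N$, we find that with probability at least $1-2N^{-4s}$,
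\begin{equation}\label{eq:dev}
|\hat J(f)-\E\hat J(f)|\le4\sqrt{\frac{L\,p(S)\,s\log N}{N}}+\frac{4s\log N}N.
\end{equation}

\emph{All functions at once.} There are at most $\binom nsN^s\le N^{2s}$ functions with values in $\{0,1/N,\dots,1\}$ and support of size $s$. So \eqref{eq:dev} holds for all of them and all $s\ge1$, except with probability at most $2/(N^2-1)$. Assume that it does.

Round an arbitrary $f\colon[n]\to[0,1]$ upward to this grid. Its support is unchanged. Each half-burst average moves by at most $1/N$ within $[0,1]$, and such a move changes $\phi$ by at most $(\log N)/N$. Therefore $\gamma(a_i,b_i)=r_i\gamma(a_i/r_i,b_i/r_i)$ changes by at most $2r_i(\log N)/N$. Each of $\hat J(f)$ and $\E\hat J(f)$ then changes by at most $2L(\log N)/N$. Combining this with \eqref{eq:bias} and \eqref{eq:dev}, and using $4\log N+4L\log N+1\le5L^2$, we obtain
\begin{equation}\label{eq:allf}
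|\hat J(f)-J(f)|\le\|f\|_\infty\left(4L\sqrt{\frac{p(S)s}N}+\frac{5L^2s}N\right)
\end{equation}
when $\|f\|_\infty=1$. Both $J$ and $\hat J$ are homogeneous, so \eqref{eq:allf} holds for every $f\ge0$.

\emph{Summing over $z$.} Given $Q$, let $\omega_z=\|f_z\|_\infty$, let $S_z$ be the support of $f_z$, and write $\kappa=\kappa(Q)$. For every $y$ we have $\sum_z\omega_z\ind\{y\in S_z\}\le\kappa$. Averaging over $y\sim p$ and summing over $y$ give, respectively,
\begin{equation}
\sum_z\omega_zp(S_z)\le\kappa,\qquad\sum_z\omega_z|S_z|\le n\kappa.
\end{equation}
By \eqref{eq:ent}, $\sum_zJ(f_z)=I(\Y;\Z)-I(\X;\Z)$. Thus \eqref{eq:allf} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Jsum}
\Big|\sum_z\hat J(f_z)-I(\Y;\Z)+I(\X;\Z)\Big|\le(4\xi+5\xi^2)\kappa\le9\xi\kappa.
\end{equation}

\emph{The marginal.} The distance $\tau=\frac12\|\hat p-p\|_1$ has mean at most $\frac12\sqrt{n/N}$, and changing one sample changes it by at most $1/N$. By the bounded differences inequality \cite[Thm.~6.2]{BLM}, $\tau\le\frac32\sqrt{n/N}$ except with probability at most $e^{-2n}$. Lemma~\ref{lem:cont} and $\sqrt{nN}\le N/2$ then give, for all $Q$,
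\begin{equation}
|I(\hat p,Q)-I(p,Q)|\le\tfrac32\sqrt{n/N}\,\log N\le2\xi.
\end{equation}
Together with \eqref{eq:Jsum} and $\kappa\ge1$, this proves \eqref{eq:unif}. The total failure probability is at most $2/(N^2-1)+e^{-2n}\le n^{-2}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:loc}}\label{pf:loc}

We may assume that $C>0$. We may also assume that $p(y)>0$ for all $y$, since a letter of probability zero can be given the same row of $Q$ as another letter without affecting the spread. Symbols $z$ of probability zero are discarded.

\emph{Slicing.} For any representation $Q$, define the information densities
\begin{equation}
\rv U=\log\frac{f_{\Z}(\Y)}{P_{\Z}(\Z)},\qquad\rv V=\log\frac{Wf_{\Z}(\X)}{P_{\Z}(\Z)}.
\end{equation}
Put $\rv S=1+\E[\rv U|\Z]\ge1$ and $\sigma=\E\rv S=1+I(\Y;\Z)$. Data processing gives $\E[\rv V|\Z]\le\E[\rv U|\Z]$. Since $\phi\ge-1/e$, the negative parts of $\rv U$ and $\rv V$ have conditional mean at most $1/e$. Thus
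\begin{equation}\label{eq:plus}
\E[\rv U^+|\Z]\le\rv S,\qquad\E[\rv V^+|\Z]\le\rv S.
\end{equation}

Let $\rv K=0$ if $\rv U\le w$, and let $\rv K=k\ge1$ if $kw<\rv U\le(k+1)w$. Then $\rv K\le\rv U^+/w$, so $\E\rv K\le\sigma/w$. As $\rv K$ is a function of $(\Y,\Z)$, the pair $\Z'=(\Z,\rv K)$ defines a representation $Q'$ with
\begin{equation}\label{eq:sliced}
I(\Y;\Z')=I(\Y;\Z)+H(\rv K|\Z),\qquad I(\X;\Z')=I(\X;\Z)+I(\X;\rv K|\Z).
\end{equation}
We have $Q'(z,0|\cdot)\le e^wP_{\Z}(z)$, so the symbols $(z,0)$ contribute at most $e^w$ to the spread. For $k\ge1$, the nonzero values of $Q'(z,k|\cdot)$ are within a factor $e^w$ of each other. At a letter $y$, these symbols therefore contribute at most $e^w\sum_{z,k}Q'(z,k|y)=e^w$. Hence $\kappa(Q')\le2e^w$.

Put $x=(1+C)/w$, and slice a $Q$ that attains $R_P(C)$. A nonnegative integer variable of mean at most $x$ has entropy at most $1+\log(1+x)$. Use $Q'$ with probability $C/(C+H(\rv K))$, and the constant representation otherwise. The rate is then at most $C$. Since $R_P(C)\le C$, the relevance is at least $R_P(C)-H(\rv K)$. Thus
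\begin{equation}\label{eq:coarse}
R_P(C;2e^w)\ge R_P(C)-1-\log(1+x).
\end{equation}
The rest of the proof establishes
\begin{equation}\label{eq:fine}
R_P(C;2e^w)\ge R_P(C)-6x.
\end{equation}
The theorem follows from these two bounds, because $6x\le7\log(1+x)$ for $x\le0.3$, and $1\le6\log(1+x)$ for $x\ge0.3$.

\emph{A consequence of optimality.} Write $\mathcal L_\beta(Q)=I(\X;\Z)-\beta I(\Y;\Z)$.

\begin{lemma}\label{lem:opt}
Let $0<\beta<1$, and let $Q$ maximize $\mathcal L_\beta$. Let $g=g(\Y,\Z)$ take values in $[0,1]$ and have mean $\bar g$. Then $\E[g\,(\beta\rv U-\min\{\rv U,\rv V\})]\le3\sqrt{\bar g}$.
\end{lemma}

\begin{IEEEproof}
Assume $\bar g>0$, and let $g_*(y)=\sum_zf_z(y)g(y,z)\in[0,1]$. For small $t>0$, divert some mass to a new symbol $*$ by setting
\begin{equation}
Q_t(z|y)=f_z(y)(1-tg(y,z)),\qquad Q_t(*|y)=tg_*(y).
\end{equation}
Differentiating the finite sum in \eqref{eq:ent} shows that the rate of $Q_t$ is
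\begin{equation}
I(\Y;\Z)-t\,\E[g\rv U]+t\Ent(g_*(\Y))+o(t).
\end{equation}
For the relevance, drop the nonnegative term of $*$ in \eqref{eq:ent}. Apply the variational inequality to the term of each $z$, with $\theta=\log(Wf_z(\X)/P_{\Z}(z))$. The relevance of $Q_t$ is then at least $\E[(1-tg)\rv V]=I(\X;\Z)-t\,\E[g\rv V]$. Since $\mathcal L_\beta(Q_t)\le\mathcal L_\beta(Q)$ and $\phi(g_*)\le0$, letting $t\downarrow0$ gives
\begin{equation}
\E[g(\beta\rv U-\rv V)]\le\beta\Ent(g_*(\Y))\le\bar g\log(1/\bar g).
\end{equation}
Next, $\E e^{\rv V-\rv U}=\E\sum_{z\colon f_z(\Y)>0}Wf_z(\X)\le1$, so $\E e^{(\rv V-\rv U)^+}\le2$. Jensen's inequality under the weight $g/\bar g$ gives $\E[g(\rv V-\rv U)^+]\le\bar g\log(2/\bar g)$. Add the two bounds, and use $\min\{\rv U,\rv V\}=\rv V-(\rv V-\rv U)^+$ and $2\bar g\log(2/\bar g)\le3\sqrt{\bar g}$.
\end{IEEEproof}

\begin{lemma}\label{lem:slice}
Let $0<\beta<1$, and let $Q$ maximize $\mathcal L_\beta$. Then its sliced version satisfies $\mathcal L_\beta(Q')\ge\mathcal L_\beta(Q)-6\sigma/w$.
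\end{lemma}

\begin{IEEEproof}
Let $\rv B=\ind\{\rv U>w\}$, so that $\E\rv B\le\E\rv K\le\sigma/w$. Define
\begin{equation}
\mu=\E[\rv B|\Z],\qquad\lambda=\log(1+w/\rv S),\qquad\theta=\log(1+\rv V^+/\rv S).
\end{equation}
Here $\mu$ and $\lambda$ are functions of $\Z$, and $\theta$ is a function of $(\X,\Z)$. By \eqref{eq:plus}, $\E[e^\theta|\Z]\le2$. The variational inequality gives
\begin{equation}\label{eq:dv}
I(\X;\rv B|\Z)\ge\E\big[\mu\,D(P_{\X|\Z,\rv B=1}\|P_{\X|\Z})\big]\ge\E[\rv B\theta]-\E[\rv B]\log2\ge\E[\rv B\theta]-\frac\sigma w.
\end{equation}
On $\{\rv B=1\}$, concavity of $t\mapsto\log(1+t/\rv S)$ on $[0,\rv U]$ gives
\begin{equation}
\theta\ge\frac{(\min\{\rv U,\rv V\})^+}{\rv U}\log\Big(1+\frac{\rv U}{\rv S}\Big)\ge\beta\lambda-\frac\lambda{\rv U}\big(\beta\rv U-\min\{\rv U,\rv V\}\big).
\end{equation}
Let $g=\lambda\sqrt w/\rv U$ on $\{\rv B=1\}$ and $g=0$ elsewhere. Since $\lambda\le\log(1+w)\le\sqrt w$, we have $0\le g\le\rv B$, and so $\bar g\le\sigma/w$. Lemma~\ref{lem:opt} and $\sigma\ge1$ yield
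\begin{equation}\label{eq:Btheta}
\E[\rv B\theta]\ge\beta\,\E[\mu\lambda]-\frac3{\sqrt w}\sqrt{\frac\sigma w}\ge\beta\,\E[\mu\lambda]-\frac{3\sigma}w.
\end{equation}
Moreover, $t\log(ea/t)\le a$ for all $a,t>0$, and so
\begin{equation}\label{eq:hb}
H(\rv B|\Z)-\E[\mu\lambda]\le\E\Big[\mu\log\frac{e\rv S}{\mu w}\Big]\le\frac\sigma w.
\end{equation}
Combining \eqref{eq:dv}, \eqref{eq:Btheta} and \eqref{eq:hb} gives $\beta H(\rv B|\Z)-I(\X;\rv B|\Z)\le5\sigma/w$.

Finally, $\rv B$ is a function of $\rv K$. Hence $I(\X;\rv K|\Z)\ge I(\X;\rv B|\Z)$ and $H(\rv K|\Z)\le H(\rv B|\Z)+H(\rv K|\rv B)$. Comparing the law of $\rv K$ given $\rv B=1$ with $(2^{-k})_{k\ge1}$ gives $H(\rv K|\rv B)\le\E[\rv K]\log2\le\sigma/w$. The claim now follows from \eqref{eq:sliced}.
\end{IEEEproof}

\emph{Returning to the rate constraint.} The function $R_P(\cdot\,;2e^w)$ is nondecreasing, and it is concave by time sharing. Let $\beta_0\ge0$ be a supergradient at $C$. Then
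\begin{equation}\label{eq:super}
R_P(C;2e^w)-\beta_0C\ge\mathcal L_{\beta_0}(\tilde Q)\qquad\text{whenever }\kappa(\tilde Q)\le2e^w.
\end{equation}
Put $\beta=\beta_0+6/w$. If $\beta\ge1$, the constant representation gives $R_P(C;2e^w)\ge\beta_0C\ge R_P(C)-6C/w$, which implies \eqref{eq:fine}. Otherwise, let $Q$ maximize $\mathcal L_\beta$. By Lemma~\ref{lem:slice} and $I(\Y;\Z')\ge\sigma-1$,
\begin{equation}
\mathcal L_{\beta_0}(Q')=\mathcal L_\beta(Q')+\frac6wI(\Y;\Z')\ge\mathcal L_\beta(Q)-\frac6w\ge R_P(C)-\beta C-\frac6w.
\end{equation}
Substituting this in \eqref{eq:super} proves \eqref{eq:fine}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Put $T=m/n>1$, so that $\log n\le T^{1/4}$. If $T$ is below an absolute constant, then so is $R_P(C)\le\log n$. In that case the constant representation and $\hat R=0$ satisfy \eqref{eq:main} for a large enough $c$. We may therefore assume that $T$ is large.

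We have $\log_2m=\log_2n+\log_2T\le4T^{1/4}$. So \eqref{eq:xi} gives $\xi^2\le512\,T^{-1/4}\le T^{-1/8}$. Hence
\begin{equation}\label{eq:w}
w\triangleq\tfrac12\log(1/\xi)\ge\tfrac1{32}\log T.
\end{equation}
Run the algorithm of Section~\ref{sec:alg}. By Theorem~\ref{thm:est}, the true source lies in $\hat{\mathcal P}$ with probability at least $1-n^{-2}$. On this event, for every $C$, the rate of $Q_C$ is at most $C$ and $0\le\hat R(C)\le I(\X;\Z)\le R_P(C)$.

Suppose that $C\ge4\xi$. Let $Q$ have spread at most $2e^w$, and rate at most $C-4\xi$ under $P$. Apply \eqref{eq:unif} both to $P$ and to any $P'\in\hat{\mathcal P}$. This shows that $Q\in\hat{\mathcal D}(C)$ and that $I_{P'}(\X;\Z)\ge I_P(\X;\Z)-44\xi e^w$. Therefore
\begin{align}
\hat R(C)&\ge R_P(C-4\xi;2e^w)-44\xi e^w-\xi\\
&\ge R_P(C)-7\log\Big(1+\frac{1+C}w\Big)-49e^{-w}.
\end{align}
The second line uses Theorem~\ref{thm:loc}, the Lipschitz property of $R_P$, and $\xi=e^{-2w}$. The final bound also holds for $C<4\xi$, since then $R_P(C)\le4\xi$.

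As $e^{-w}\le1/(1+w)\le\log(1+1/w)$, the loss is at most $56\log(1+(1+C)/w)$. The theorem follows from \eqref{eq:w} and $\log(1+32t)\le32\log(1+t)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:conv}}\label{pf:conv}

We build a source with two kinds of output letters, linked by a hidden graph. Giving linked letters a common symbol gains a constant number of nats for every $\log(m/n)$ nats of rate. The relay cannot collect this gain, because it sees only a small fraction of the links.

\emph{The sources.} Put $T=m/n$. Throughout, $T$ is large in terms of $\eta$, and hence so is $n\ge T$. Set
\begin{equation}
d=\lceil T^{1+\eta/3}\rceil,\quad v=\lceil T^{\eta/3}\rceil,\quad\ell=\log(dv),\quad\alpha=e^{-3},\quad\rho=1-\frac{\log(1+v)}{\ell+2}.
\end{equation}
Then $0<\rho<1$, $\log T\le\ell\le2\log T-2$, and $dv\le4n^{1-\eta/3}\le n/4$. Choose a multiple $k$ of $v$ in $[n/4,n/2]$. Choose disjoint sets $\mathcal A,\mathcal B\subset[n]$ with $|\mathcal A|=dv$ and $|\mathcal B|=k$. All other letters have probability zero.

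Give each $b\in\mathcal B$ its own $d$ \emph{slots}. Take $M=kd$ distinct \emph{tokens}, of which exactly $k/v$ carry each label $a\in\mathcal A$. Let $\pi$ be a bijection from slots to tokens.

Let $\X_1$ be uniform on $\mathcal B$. Given $\X_1=b$, let $\Y=b$ with probability $1-\alpha$. Otherwise, let $\Y$ be the label in a uniformly chosen slot of $b$. For every $\pi$, we then have $p(a)=\alpha/(dv)$ on $\mathcal A$ and $p(b)=(1-\alpha)/k$ on $\mathcal B$. Let $\X_2=\Y$ if $\Y\in\mathcal A$, and $\X_2=*$ otherwise. Finally, using an independent coin, let
\begin{equation}
\X=\begin{cases}(1,\X_1)&\text{with probability }1/(1+\rho),\\(2,\X_2)&\text{with probability }\rho/(1+\rho).\end{cases}
\end{equation}
This defines a source $P_\pi$ with at most $n+1$ input letters. Its two marginals do not depend on $\pi$. Since $I(\X_1;\Z)=I(\Y;\Z)-I(\Y;\Z|\X_1)$, every representation satisfies
\begin{equation}\label{eq:Gamma}
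(1+\rho)I(\X;\Z)=I(\Y;\Z)+\Gamma_\pi(Q),\qquad\Gamma_\pi(Q)\triangleq\rho I(\X_2;\Z)-I(\Y;\Z|\X_1).
\end{equation}
For fixed $Q$, neither $I(\Y;\Z)$ nor $I(\X_2;\Z)$ depends on $\pi$.

\emph{A relay that knows $\pi$.} Let $\Z=\Y$ if $\Y\in\mathcal A$. If $\Y=b\in\mathcal B$, let $\Z$ be the label in a uniformly chosen slot of $b$. Then $\Z$ is uniform on $\mathcal A$, also when conditioned on $\Y\in\mathcal B$. Hence $I(\X_2;\Z)=\alpha\ell$ and $\alpha\ell\le I(\Y;\Z)\le\ell$.

Let $\bar H\le\log d$ be the entropy of the label in a uniform slot of $b$, averaged over $b$. Then $H(\Z|\X_1)=\bar H$ and $H(\Z|\Y)=(1-\alpha)\bar H$, so $I(\Y;\Z|\X_1)\le\alpha\log d$. Therefore
\begin{equation}
\Gamma_\pi(Q)\ge\alpha(\rho\ell-\log d)=\alpha\Big(\log v-\frac{\ell\log(1+v)}{\ell+2}\Big)\ge\alpha\Big(\frac{2\log v}{\ell+2}-\frac1v\Big)\ge\frac{\alpha\eta}4.
\end{equation}
Since $C\le\frac1{25}\log T\le\alpha\ell$, time sharing with the constant representation reaches rate exactly $C$, and it uses $Q$ with probability at least $C/\ell$. Thus, for every $\pi$,
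\begin{equation}\label{eq:oracle}
(1+\rho)R_{P_\pi}(C)\ge C+\frac{\alpha\eta\,C}{8\log T}.
\end{equation}

\emph{A relay that knows nothing about $\pi$.}

\begin{lemma}\label{lem:avg}
If $Q$ is fixed and $\pi$ is uniformly distributed, then $\E\,\Gamma_\pi(Q)\le1/d$.
\end{lemma}

\begin{IEEEproof}
Fix $z$ with $P_{\Z}(z)>0$, and put $\psi=f_z/P_{\Z}(z)$. This function does not depend on $\pi$. Let $\psi_{\mathcal A}$ and $\psi_{\mathcal B}$ be its averages on $\mathcal A$ and $\mathcal B$. Then $\alpha\psi_{\mathcal A}+(1-\alpha)\psi_{\mathcal B}=1$, and $\psi\le e^{\ell+3}$ on $\mathcal A$. Write $\E_a$ for the average over $a\in\mathcal A$.

After division by $P_{\Z}(z)$, the contributions of $z$ to $I(\X_2;\Z)$ and to $\E I(\Y;\Z|\X_1)$ are, respectively,
\begin{equation}
\Phi=\alpha\,\E_a\phi(\psi(a))+(1-\alpha)\phi(\psi_{\mathcal B}),\qquad
\Lambda=\E\Big[\psi(\Y)\log\frac{\psi(\Y)}{\rv G}\Big],
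\end{equation}
where $\rv G=\E[\psi(\Y)|\X_1,\pi]$ and the last expectation includes $\pi$. It suffices to show that $\Lambda\ge\rho\Phi-1/d$.

Given $\Y=b\in\mathcal B$, we have $\X_1=b$, and $\pi$ is uniform. Thus $\E[\rv G|\Y=b]=(1-\alpha)\psi(b)+\alpha\psi_{\mathcal A}$. The average of this expression over $b$ is $1$.

Given $\Y=a\in\mathcal A$, the chosen slot is uniform among all slots, and it carries the label $a$. Each of the other $d-1$ slots of $\X_1$ holds a token that is uniform among the remaining $M-1$. Since $d\le M$,
\begin{equation}
\E[\rv G|\Y=a]\le(1-\alpha)\psi_{\mathcal B}+\frac\alpha d\Big(\psi(a)+(d-1)\frac{M\psi_{\mathcal A}}{M-1}\Big)\le1+\frac{\alpha\psi(a)}d.
\end{equation}
Apply Jensen's inequality to $\log\rv G$ given $\Y$, and then the log-sum inequality to the terms with $\Y\in\mathcal B$. This gives
\begin{equation}\label{eq:Lambda}
\Lambda\ge\Phi-\alpha\,\E_a\Big[\psi(a)\log\Big(1+\frac{\alpha\psi(a)}d\Big)\Big].
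\end{equation}

The function $u\mapsto\log(1+\alpha e^u/d)$ is positive, increasing and convex. It is at most $1/d$ at $u=1$, and it equals $\log(1+v)=(1-\rho)(\ell+2)$ at $u=\ell+3$. So, for $0\le t\le e^{\ell+3}$,
\begin{equation}
t\log\Big(1+\frac{\alpha t}d\Big)\le\frac td+(1-\rho)\,t(\log t-1)^+\le\frac td+(1-\rho)\big(\phi(t)-t+1\big).
\end{equation}
The value of $\Phi$ is unchanged if $\phi(t)$ is replaced by the nonnegative function $\phi(t)-t+1$. Hence $\alpha\,\E_a[\phi(\psi(a))-\psi(a)+1]\le\Phi$. Also $\alpha\psi_{\mathcal A}\le1$. Substituting in \eqref{eq:Lambda} gives $\Lambda\ge\rho\Phi-1/d$.
\end{IEEEproof}

\emph{A relay with $m$ adaptive inputs.} Let $\pi$ be uniform, and fix an active scheme. Since $p$ is known, an output of rate above $C$ can be replaced by the constant representation without changing the loss. So assume that the output $Q$ always has rate at most $C$.

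The response to an input $(2,x)$ does not depend on $\pi$. The response to an input $(1,b)$ involves at most one slot. Add that slot and its token to the transcript, together with the relay's private randomness. The probability of a transcript then depends on $\pi$ only through whether $\pi$ agrees with the recorded slots. Consequently, given the transcript, $Q$ is fixed, and $\pi$ is uniform among the bijections with prescribed values on a set $\Sigma$ of at most $m$ slots.

Draw a fresh uniform injection $\iota$ from $\Sigma$ to the tokens. As a function of $\iota$ and the transcript, choose a permutation $\zeta$ of the tokens such that $\zeta\circ\pi=\iota$ on $\Sigma$ and $\zeta$ fixes every token outside $\pi(\Sigma)\cup\iota(\Sigma)$. Put $\pi'=\zeta\circ\pi$. Given $\iota$ and the transcript, $\pi'$ is uniform among the extensions of $\iota$. Hence $\pi'$ is uniform and independent of $Q$, and Lemma~\ref{lem:avg} gives $\E\,\Gamma_{\pi'}(Q)\le1/d$.

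The bijections $\pi$ and $\pi'$ differ in at most $2m$ slots. Consider the two laws of $\Y$ given $\X_1=b$ that they define. Each has at most $d+1$ atoms. Half their $\ell_1$ distance, averaged over $b$, is at most $2m/(kd)\le8T^{-\eta/3}$. Lemma~\ref{lem:cont}, with the concavity and monotonicity of its bound, gives $|\Gamma_\pi(Q)-\Gamma_{\pi'}(Q)|=O(T^{-\eta/3}\log T)$. By \eqref{eq:Gamma},
\begin{equation}\label{eq:learner}
(1+\rho)\,\E I(\X;\Z)\le C+O(T^{-\eta/3}\log T).
\end{equation}

Subtract \eqref{eq:learner} from \eqref{eq:oracle}, and use $1+\rho\le2$, $\alpha/16>1/322$ and $C\ge1$. For large $T$, the expected loss averaged over $\pi$ is at least $\eta C/(400\log T)$. It is therefore at least this large for some $\pi$. \hfill$\blacksquare$

\section{Concluding Remarks}

We have shown that a relay can learn a nearly optimal IB representation without learning the channel and without seeing any input symbol. It needs a preamble of repeated symbols whose length is nearly linear in the size of its own alphabet. In the range of Corollary~\ref{cor:law}, knowing and controlling the inputs improves the loss by at most a constant factor. In that range the training length grows exponentially with the inverse accuracy, whereas a polynomial dependence suffices for deterministic quantizers.

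Several questions remain. We do not know the smallest logarithmic factor that can replace $\log^4n$, or whether \eqref{eq:main} has the right order when $C$ is much larger than $\log(m/n)$. Although $\hat I_{\X}(Q)$ is easy to evaluate, we have not bounded the cost of solving \eqref{eq:comib}. It would also be of interest to treat several oblivious relays that must each learn from their own observations.

\appendix

\subsection{The Set of Achievable Pairs}

The argument is that of \cite{WW}, and it does not require $\mathcal X$ to be finite. Consider the compact set of functions $\psi\ge0$ on the support of $p$ with $\E\psi(\Y)=1$. Through $\psi=f_z/P_{\Z}(z)$, representations correspond to finitely supported laws on this set whose mean is the constant function $1$. Rate and relevance are the corresponding averages of $\E\phi(\psi(\Y))$ and $\E\phi(W\psi(\X))$. Both are continuous in $\psi$, the second by bounded convergence.

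The achievable pairs therefore form a section of the convex hull of a compact finite-dimensional set. This section is compact and convex. In particular, the maximum defining $R_P(C)$ and the maximum of $\mathcal L_\beta$ are attained.

\subsection{Proof of Lemma~\ref{lem:cont}}

Write $p=(1-\tau)q+\tau s$ and $p'=(1-\tau)q+\tau s'$, where $q,s,s'$ are probability vectors and $s,s'$ have at most $k$ atoms each. Let $\rv B$ indicate the component from which $\Y\sim p$ is drawn. Then
\begin{equation}
I(p,Q)=I(\rv B,\Y;\Z)=I(\rv B;\Z)+(1-\tau)I(q,Q)+\tau I(s,Q).
\end{equation}
Thus $I(p,Q)-(1-\tau)I(q,Q)$ lies in $[0,\,h_b(\tau)+\tau\log k]$. The same holds for $p'$, and $h_b(\tau)\le\tau\log(e/\tau)$ gives the bound. Its derivative in $\tau$ is $\log(k/\tau)$, which is nonnegative and decreasing on $(0,1]$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Tishby} N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' in \emph{Proc. 37th Allerton Conf. Commun., Control, Comput.}, 1999, pp. 368--377.

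\bibitem{DWS} M.~Dikshtein, N.~Weinberger, and S.~Shamai (Shitz), ``The compound information bottleneck outlook,'' arXiv:2205.04567, 2022.

\bibitem{Sanderovich} A.~Sanderovich, S.~Shamai (Shitz), Y.~Steinberg, and G.~Kramer, ``Communication via decentralized processing,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, pp. 3008--3023, 2008.

\bibitem{Aguerri} I.~Estella Aguerri, A.~Zaidi, G.~Caire, and S.~Shamai (Shitz), ``On the capacity of cloud radio access networks with oblivious relaying,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, pp. 4575--4596, 2019.

\bibitem{WW} H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~5, pp. 493--501, 1975.

\bibitem{Shamir} O.~Shamir, S.~Sabato, and N.~Tishby, ``Learning and generalization with the information bottleneck,'' \emph{Theoret. Comput. Sci.}, vol.~411, pp. 2696--2711, 2010.

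\bibitem{Vera} M.~Vera, P.~Piantanida, and L.~Rey Vega, ``The role of information complexity and randomization in representation learning,'' arXiv:1802.05355, 2018.

\bibitem{Pichler} G.~Pichler, P.~Piantanida, and G.~Koliander, ``On the estimation of information measures of continuous distributions,'' arXiv:2002.02851, 2020.

\bibitem{KY} B.~M. Kurkoski and H.~Yagi, ``Quantization of binary-input discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp. 4544--4552, 2014.

\bibitem{BV} R.~Bruno and U.~Vaccaro, ``The information bottleneck and the privacy funnel are NP-hard,'' arXiv:2610.22272, 2026.

\bibitem{RSS} Y.~Rabani, L.~J. Schulman, and C.~Swamy, ``Learning mixtures of arbitrary distributions over large discrete domains,'' in \emph{Proc. 5th Conf. Innovations in Theoretical Computer Science}, 2014.

\bibitem{VS} R.~A. Vandermeulen and C.~D. Scott, ``An operator theoretic approach to nonparametric mixture models,'' \emph{Ann. Statist.}, vol.~47, no.~5, pp. 2704--2733, 2019.

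\bibitem{Overlap} ``Overlap matching: Learning to measure information from grouped observations,'' arXiv:2612.20361, 2026.

\bibitem{Giles} M.~B. Giles, ``Multilevel Monte Carlo methods,'' \emph{Acta Numerica}, vol.~24, pp. 259--328, 2015.

\bibitem{Goda} T.~Goda, T.~Hironaka, and T.~Iwamoto, ``Multilevel Monte Carlo estimation of expected information gains,'' arXiv:1811.07546, 2018.

\bibitem{Paninski} L.~Paninski, ``Estimation of entropy and mutual information,'' \emph{Neural Comput.}, vol.~15, no.~6, pp. 1191--1253, 2003.

\bibitem{Efron} B.~Efron, ``Student's $t$-test under symmetry conditions,'' \emph{J. Amer. Statist. Assoc.}, vol.~64, pp. 1278--1302, 1969.

\bibitem{Han} T.~S. Han, \emph{Information-Spectrum Methods in Information Theory}. Springer, 2003.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
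\end{thebibliography}
\end{document}
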